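\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\SRM}{\operatorname{SRM}}

\title{Convergence of Actor-Critic with Static Spectral Risk Measures\\
by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static Spectral Risk Measure (SRM) can be optimized by alternating between a
risk function and a policy. The main guarantee for the actor-critic method of
Moghimi and Ku is that, in the tabular setting and for a fixed risk function,
Natural Policy Gradient (NPG) with Robbins--Monro learning rates converges to an
optimal policy. Their proof uses a performance difference lemma, two bounds on
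the improvement per step, and a Kullback--Leibler potential. We replace all of
these by one backward induction, whose only estimate compares a sum with the
integral of an exponential. The argument proves that the policies themselves
converge, even when optimal actions are tied. It allows any bounded learning
rates with divergent sum, and it gives a rate that is exponential in that sum.
We also give a direct proof for the outer loop, and a separate short proof that
extends the main theorem to an infinite horizon.
\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), poor outcomes count for more than
they do in the expected return. Spectral Risk Measures \citep{Acerbi2002} express
this preference through a weighted average of the quantiles of the return.
\citet{MoghimiKu2025} optimize such a measure with two nested loops. The outer
loop builds a risk function $h$ from the current return distribution. The inner
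loop maximizes the expectation of $h$ over policies on an extended state space.

Their main result, Theorem~4.2, states that NPG solves the inner problem when the
extended states and the actions are finite in number. Its proof treats NPG as a
regret-minimizing method. It relates values to advantages through occupancy
measures, bounds the improvement in each step from below and from above, and
telescopes a Kullback--Leibler (KL) divergence. This shows that the values
converge. If several actions are optimal, convergence of the policies needs a
further argument, since they could keep moving among the optimal ones.

The extended state space allows a shorter route. As Moghimi and Ku note just
before their theorem, its finiteness forces a finite horizon. At the last
decision the Q-values do not depend on the policy, so NPG suppresses suboptimal
actions exponentially fast. At the decision before it, the Q-values therefore
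have summable errors. Such errors only multiply the softmax weights by factors
with positive limits, so the same exponential decay occurs again. Repeating this
step back to the initial state proves the theorem.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem by this induction, under a weaker condition on
the learning rates (Theorem~\ref{thm:inner}). The proof is self-contained and
uses no performance difference lemma, policy improvement or potential function.
\item We prove the companion theorem on the outer loop without coordinate ascent
theory or subgradients of quantiles (Theorem~\ref{thm:outer}).
\item We extend the main theorem to an infinite horizon, where there are
infinitely many extended states (Theorem~\ref{thm:infinite}).
\end{itemize}

\section{Related Work}

\subsection{Static Spectral Risk in RL}
The inner-outer decomposition and the extended state space used here come from
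\citet{BauerleGlauner2021}. For spectral risk constraints, \citet{Kim2024} prove
a risk-sensitive form of the performance difference lemma and a convergence
theorem with Robbins--Monro rates. \citet{MoghimiKu2025} combine that lemma with
the NPG analysis of \citet{Agarwal2021}. For the outer loop they appeal to a
theorem of \citet{Tseng2001}. Our proof for that loop is the usual
minorize--maximize argument \citep{HunterLange2004}.

\subsection{Convergence of Natural Policy Gradient}
NPG was introduced by \citet{Kakade2001}. \citet{Agarwal2021} prove an $O(1/t)$
bound on its value error, and \citet{BaruaKhodadadian2026} prove a finite-horizon
counterpart. Both use the performance difference lemma and an improvement bound.
\citet{NandaChen2026} work with Bellman operators instead. They prove monotone
improvement and then solve a contractive recursion, which gives convergence of
values for non-summable step sizes.

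Exponential rates governed by the action gap are known for constant step sizes
in finite discounted problems \citep{Khodadadian2021,Liu2024,MullerCayci2024}.
So is convergence of the policies \citep{Li2025,LiWei2026}. These works are the
closest to ours, and two of our ingredients appear there. Comparing accumulated
Q-values with the optimal gaps goes back at least to \citet{Khodadadian2021}.
That summable value errors imply policy convergence is Lemma~3.1 of
\citet{LiWei2026}, who obtain summability from a global $O(1/t)$ theorem followed
by a local analysis. Our simplification is that summability at a state comes from
its successors, so that no global theorem has to be proved first.

\subsection{Backward Induction in RL}
Backward induction is classical and has been applied to other learning methods.
\citet{Wang2022} use it for Monte Carlo Exploring Starts. \citet{Klein2024} study
a policy gradient method that trains the stages in reverse order, and
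\citet{Robertson2025} pass from bandits to finite horizons for REINFORCE. In the
present paper the induction occurs only in the proof. The algorithm updates all
states simultaneously.

\section{Preliminary Studies}

We use the tabular setting of \citet{MoghimiKu2025}. A Markov Decision Process
(MDP) has finite sets of states $\mathcal X$ and actions $\mathcal A$, a finite
set of possible rewards in $[R_{\min},R_{\max}]$, a finite horizon, an initial
distribution $\xi_0$, and a discount factor $\gamma\in(0,1)$.\footnote{If
$\gamma=0$, only the first decision has any weight. Its Q-values $\E[h(R)]$ do
not depend on the policy, and the proofs in Appendices~\ref{app:npg}
and~\ref{app:inner} apply to that decision alone.} The discounted return of a
policy $\pi$ is $G^\pi$.

\subsection{Spectral Risk Measure}
A bounded risk spectrum can be written as $\phi(v)=\int_{[v,1]}\mu(du)/u$, where
$\mu$ is a measure on $(0,1]$ with $\int\mu(du)/u<\infty$. For a bounded random
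variable $Z$ with quantile function $F_Z^{-1}$, the risk measure and its risk
function are
\begin{align}
\SRM_\phi(Z)&=\int_0^1F_Z^{-1}(v)\phi(v)\,dv
 =\int\frac1u\int_0^uF_Z^{-1}(v)\,dv\,\mu(du),\label{eq:srm}\\
h_Z(z)&=\int\Big[F_Z^{-1}(u)+\frac1u\min\{z-F_Z^{-1}(u),0\}\Big]\mu(du).
\label{eq:h}
\end{align}
The overall and inner objectives are
\[
J(\pi)=\SRM_\phi(G^\pi),\qquad J(\pi,h)=\E[h(G^\pi)].
\]
Moghimi and Ku add to $J(\pi,h)$ a term that is independent of $\pi$ and vanishes
for $h=h_Z$. We leave it out.

\subsection{Extended States and Value Functions}
An extended state $\bx=(x,s,c)$ records the discounted reward $s$ collected so
far and the current discount $c$. Initially $(s,c)=(0,1)$, and a reward $R$ leads
to $(s',c')=(s+cR,\gamma c)$. Policies are functions of $\bx$. We keep only the
extended states that some policy reaches with positive probability, since the
others do not affect the objective. For a function $f$ of the extended state,
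put $(Pf)(\bx,a)=\E[f(\bx')\mid\bx,a]$.

Fix $h:\R\to\R$, and let $G^\pi(\bx,a)$ be the remaining discounted return after
action $a$ at $\bx$. Define
\[
Q^\pi(\bx,a)=\frac{\E[h(s+cG^\pi(\bx,a))]}{c},\qquad
V^\pi(\bx)=\sum_a\pi(a\mid\bx)Q^\pi(\bx,a),\qquad A^\pi=Q^\pi-V^\pi,
\]
with $V^\pi(\bx)=h(s)/c$ at terminal states. The identity
$s+c(R+\gamma G)=s'+c'G$ gives
\begin{equation}\label{eq:bellman}
Q^\pi=\gamma PV^\pi .
\end{equation}

Starting from the same terminal values, define recursively $Q^*=\gamma PV^*$ and
$V^*=\max_aQ^*$, and put $A^*=Q^*-V^*\le0$. An action $a$ is \emph{optimal} at
$\bx$ if $A^*(\bx,a)=0$. By \eqref{eq:bellman} and induction from the terminal
states, $V^\pi\le V^*$, with equality if $\pi$ uses only optimal actions. Such a
policy therefore maximizes $J(\pi,h)=\E_{x_0\sim\xi_0}[V^\pi(x_0,0,1)]$. Let
$\Delta>0$ be the smallest nonzero value of $|A^*|$, with $\Delta=1$ if there is
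none.

\section{Method}

We state the results for the inner loop, the outer loop and the infinite horizon
in turn. As in the theorems of Moghimi and Ku, policies are evaluated exactly.

\subsection{The Inner Optimization}
Let $\pi_\theta(a\mid\bx)\propto e^{\theta(\bx,a)}$ and
$\psi(\bx,a)=\nabla_\theta\log\pi_\theta(a\mid\bx)$. Write $\E_\theta$ for the
sum over non-terminal pairs $(\bx,a)$ with weights
$d^{\pi_\theta}(\bx)\pi_\theta(a\mid\bx)$, where
$d^\pi(\bx)=(1-\gamma)\sum_n\gamma^n\Pr^\pi(\bar X_n=\bx)$. These weights are
positive, because a softmax policy gives every action positive probability. The
NPG scheme is
\begin{equation}\label{eq:npg}
\theta_{t+1}=\theta_t+\eta_t\,\mathcal F(\theta_t)^\dagger\,
\nabla_\theta J(\pi_{\theta_t},h),\qquad
\mathcal F(\theta)=\E_\theta[\psi\psi^\top],\qquad
\nabla_\theta J(\pi_\theta,h)=\frac{\E_\theta[\psi A^{\pi_\theta}]}{1-\gamma},
\end{equation}
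where $\dagger$ is the Moore--Penrose inverse and $\eta_t\ge0$. We write $\pi_t$
for $\pi_{\theta_t}$ and $Q_t,V_t,A_t$ for its value functions, and we set
\[
\alpha_t=\frac{\eta_t}{1-\gamma},\qquad T_t=\sum_{j<t}\alpha_j .
\]
The following closed form is standard \citep[Lemma~15]{Agarwal2021}. We include
its proof in Appendix~\ref{app:npg}.

\begin{proposition}\label{prop:npg}
At every non-terminal extended state, the iterates of \eqref{eq:npg} satisfy
\[
\pi_t(a\mid\bx)\ \propto\ \pi_0(a\mid\bx)
\exp\Big(\sum_{j<t}\alpha_jQ_j(\bx,a)\Big).
\]
\end{proposition}

Our main theorem is proved in Appendix~\ref{app:inner}.

\begin{theorem}\label{thm:inner}
In the tabular setting, fix any $h$ and any $\theta_0$. Suppose that
$\sup_t\eta_t<\infty$ and $\sum_t\eta_t=\infty$. Then the policies $\pi_t$
generated by \eqref{eq:npg} converge to a policy $\pi_\infty$ that maximizes
$J(\cdot,h)$, and
\[
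J(\pi_\infty,h)-J(\pi_t,h)=O(e^{-\Delta T_t}).
\]
\end{theorem}

A square-summable sequence is bounded, so this contains Theorem~4.2 of
\citet{MoghimiKu2025}. That theorem is phrased in terms of the best softmax
policy. Unless every action is optimal, the supremum over softmax policies is
attained only in their closure. Theorem~\ref{thm:inner} shows that $\pi_\infty$
attains it.

\subsection{The Outer Optimization}
In this subsection $k$ counts outer iterations. Given $\pi_k$ in a policy class
$\Pi$, the algorithm of Moghimi and Ku sets $h_{k+1}=h_{G^{\pi_k}}$ and lets
$\pi_{k+1}$ maximize $J(\cdot,h_{k+1})$ over $\Pi$. Since a maximizer may not
exist, we require only that $\pi_{k+1}\in\Pi$ satisfy
\begin{equation}\label{eq:outer}
J(\pi_{k+1},h_{k+1})\ \ge\ \max\Big\{J(\pi_k,h_{k+1}),\
\sup_{\pi\in\Pi}J(\pi,h_{k+1})-e_k\Big\},\qquad 0\le e_k\to0 .
\end{equation}
Exact maximization is the case $e_k=0$. For softmax policies and $e_k>0$,
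Theorem~\ref{thm:inner} shows that finitely many NPG steps from $\pi_k$ achieve
\eqref{eq:outer}. The next theorem is proved in Appendix~\ref{app:outer}.

\begin{theorem}\label{thm:outer}
In the tabular setting, \eqref{eq:outer} implies that $J(\pi_k)$ is
non-decreasing and converges. Suppose also that $\Pi=\{\pi_\theta:\theta\in\R^m\}$
with $\pi_\theta$ continuously differentiable in $\theta$, and that
$\pi_k=\pi_{\theta_k}$. If $(\theta_k)$ is bounded, or if $\pi_\theta$ is the
tabular softmax, then
\[
g_k:=\nabla_\theta J(\pi_\theta,h_{k+1})\big|_{\theta=\theta_k}\longrightarrow0 .
\]
Moreover, $g_k=\nabla_\theta J(\pi_{\theta_k})$ whenever the latter gradient
exists.
\end{theorem}

This gives the conclusions of Theorem~4.3 of \citet{MoghimiKu2025}, with a limit
in place of a lower limit. Their proof assumes a compact superlevel set, which
makes $(\theta_k)$ bounded. We have made the differentiability requirements
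explicit. Their $N$-quantile risk function is \eqref{eq:h} for a discrete measure
$\mu$. The theorem covers it as well, with $J$ defined by \eqref{eq:srm} for that
same $\mu$.

\subsection{The Infinite Horizon}
If episodes never end, there are countably many extended states and no last
decision. We then take the coordinatewise form of NPG as its definition.
Appendix~\ref{app:infinite} proves the following extension, which is not used
elsewhere in the paper.

\begin{theorem}\label{thm:infinite}
Let $\mathcal X$, $\mathcal A$ and the reward set be finite, and let the horizon
be infinite. Suppose that $h$ is Lipschitz, $\theta_0$ is bounded, and
$\theta_{t+1}=\theta_t+\alpha_tA_t$ with $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$. Then $\pi_t$ converges at every extended state to a
policy $\pi_\infty$ that maximizes $J(\cdot,h)$, and
$J(\pi_t,h)\to J(\pi_\infty,h)$.
\end{theorem}

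\subsection{Discussion}
The proof of Theorem~\ref{thm:inner} uses no property of $h$, not even concavity
or monotonicity. Risk sensitivity enters only through the terminal values. The
rate is asymptotic: its constant depends on the MDP, $h$, $\theta_0$ and
$\sup_t\eta_t$, and the induction may enlarge it considerably at each stage. It
therefore does not replace gap-free finite-time bounds such as those of
\citet{BaruaKhodadadian2026}. Like the result it reproves,
Theorem~\ref{thm:outer} asserts stationarity and not global optimality.

\section{Conclusion}
On a finite extended state space, NPG at each state is a softmax of accumulated
Q-values whose errors are inherited from later states. Exponential decay of these
errors passes from the successors of a state to the state itself. This single
step gives optimality, convergence of the policies and a rate for the inner
optimization of a static SRM.

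\appendix

\section{Proof of Proposition \ref{prop:npg}}\label{app:npg}
\begin{proof}
Fix $\theta$ and write $\pi=\pi_\theta$. Differentiating the softmax gives, for
every vector $y$,
\[
\psi(\bx,a)^\top y=y(\bx,a)-\sum_b\pi(b\mid\bx)\,y(\bx,b).
\]
In particular $\psi^\top Q^\pi=A^\pi$, so
$(1-\gamma)\nabla_\theta J=\mathcal FQ^\pi$. Since
$\mathcal F\mathcal F^\dagger\mathcal F=\mathcal F$, we get
$(1-\gamma)\mathcal F^\dagger\nabla_\theta J=Q^\pi+y$ with $\mathcal Fy=0$. Then
$\E_\theta[(\psi^\top y)^2]=0$. All weights are positive, so $y(\bx,a)$ does not
depend on $a$ and has no effect on the softmax. Hence
$\pi_{t+1}\propto\pi_te^{\alpha_tQ_t}$, and the claim follows by iteration.
\end{proof}

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}
\begin{proof}
Put $\varepsilon_t=e^{-\Delta T_t}$ and $\bar\alpha=\sup_t\alpha_t$. Then
$\varepsilon_t\to0$, and
\begin{equation}\label{eq:sum}
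\sum_t\alpha_t\varepsilon_t
\le\sum_t\int_{T_t}^{T_{t+1}}e^{-\Delta(u-\bar\alpha)}\,du
=\frac{e^{\Delta\bar\alpha}}{\Delta}<\infty .
\end{equation}
We show by backward induction that $V_t(\bx)=V^*(\bx)+O(\varepsilon_t)$ at every
$\bx$. At terminal states the two values are equal. Fix a non-terminal $\bx$
whose successors all satisfy the claim, and drop $\bx$ from the notation.

By \eqref{eq:bellman}, $Q_t(a)=Q^*(a)+O(\varepsilon_t)$ for every $a$. So by
\eqref{eq:sum},
\[
w_t(a):=\pi_0(a)\exp\Big(\sum_{j<t}\alpha_j\big(Q_j(a)-Q^*(a)\big)\Big)
\]
has a limit $w(a)\in(0,\infty)$. Proposition~\ref{prop:npg} now reads
\begin{equation}\label{eq:weights}
\pi_t(a)=\frac{w_t(a)\,e^{T_tA^*(a)}}{\sum_bw_t(b)\,e^{T_tA^*(b)}} .
\end{equation}
The factor $e^{T_tA^*(a)}$ equals $1$ if $a$ is optimal and is at most
$\varepsilon_t$ otherwise. Thus the denominator has a positive limit, each
suboptimal action has probability $O(\varepsilon_t)$, and $\pi_t$ converges to
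the distribution proportional to $w$ on the optimal actions. Consequently
\[
V_t-V^*=\sum_a\pi_t(a)\big(Q_t(a)-Q^*(a)\big)+\sum_a\pi_t(a)A^*(a)
=O(\varepsilon_t),
\]
which completes the induction.

The induction has also shown that $\pi_t$ converges at every state to a policy
$\pi_\infty$ that uses only optimal actions. This policy maximizes $J(\cdot,h)$.
Averaging $V^*-V_t$ over the initial states gives the rate.
\end{proof}

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
\begin{proof}
We start from the inequality of \citet{RockafellarUryasev2000}. For a bounded
random variable $Y$, $q\in\R$ and $u\in(0,1]$,
\[
q+\frac1u\E\min\{Y-q,0\}
=q+\frac1u\int_0^1\min\{F_Y^{-1}(v)-q,0\}\,dv
\le\frac1u\int_0^uF_Y^{-1}(v)\,dv .
\]
Indeed, the integrand is at most $F_Y^{-1}(v)-q$ for $v\le u$ and at most $0$ for
$v>u$. Both bounds are equalities if $q=F_Y^{-1}(u)$. Taking $q=F_Z^{-1}(u)$ and
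integrating against $\mu$ gives $\E[h_Z(Y)]\le\SRM_\phi(Y)$, with equality for
$Y=Z$. Together with \eqref{eq:outer}, this yields
\begin{equation}\label{eq:mm}
J(\pi_k)=J(\pi_k,h_{k+1})\le J(\pi_{k+1},h_{k+1})\le J(\pi_{k+1}).
\end{equation}
Returns are bounded, so $J(\pi_k)$ converges.

Now put $f_k(\theta)=J(\pi_\theta,h_{k+1})$ and
$\delta_k=J(\pi_{k+1})-J(\pi_k)+e_k$. Then $\delta_k\to0$, and \eqref{eq:outer}
and \eqref{eq:mm} give $f_k(\theta)\le f_k(\theta_k)+\delta_k$ for all $\theta$.

We have $f_k(\theta)=\sum_\tau p_\theta(\tau)h_{k+1}(G(\tau))$, a finite sum over
trajectories $\tau$ with probabilities $p_\theta(\tau)$ and returns $G(\tau)$. By
\eqref{eq:h}, the numbers $h_{k+1}(G(\tau))$ are bounded uniformly in $k$. Each
$\nabla_\theta p_\theta(\tau)$ is uniformly continuous on the set of points
within distance $1$ of the iterates. For bounded iterates this follows from
compactness. For the softmax, $p_\theta(\tau)$ is a constant times a finite
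product of softmax probabilities, so its Hessian is bounded. Hence there is a
function $\omega$, independent of $k$, with $\omega(r)\to0$ as $r\downarrow0$ and
\[
\|\nabla f_k(\theta)-g_k\|\le\omega(r)
\quad\text{whenever }\|\theta-\theta_k\|\le r\le1 .
\]
Moving a distance $r$ from $\theta_k$ in the direction of $g_k$ shows that
$r(\|g_k\|-\omega(r))\le\delta_k$; this is trivial if $g_k=0$. Let $k\to\infty$
and then $r\downarrow0$ to get $g_k\to0$.

Finally, $J(\pi_\theta)-f_k(\theta)$ is non-negative and vanishes at $\theta_k$.
If it is differentiable there, its gradient is zero, so
$\nabla_\theta J(\pi_{\theta_k})=g_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:infinite}}\label{app:infinite}
We use two classical facts.
\begin{itemize}
\item In a discounted MDP with countably many states, finitely many actions and
bounded rewards, the optimal value satisfies the Bellman optimality equation.
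Every stationary policy that uses only maximizing actions in that equation is
optimal \citep[Section~6.2]{Puterman1994}.
\item If $Y$ has mean zero and lies in an interval of length $B$, then
$\E[e^{\alpha Y}]\le e^{\alpha^2B^2/8}$ \citep{Hoeffding1963}.
\end{itemize}
The bound on the logits below is the usual total-weight estimate for exponential
weights \citep{FreundSchapire1997}.

\begin{proof}
Let $h$ be $L$-Lipschitz. By telescoping, $V^\pi(\bx)-h(s)/c$ is the ordinary
discounted value for the bounded reward $(h(s+cR)-h(s))/c$. The first fact
therefore shows that $V^*=\sup_\pi V^\pi$ and $A^*=\gamma PV^*-V^*$ satisfy
$\max_aA^*(\bx,a)=0$, and that a policy using only actions with $A^*=0$ is
optimal. For fixed $\bx$, all the numbers $Q^\pi(\bx,a)$, $V^\pi(\bx)$ and
$V^*(\bx)$ lie in one interval of length $B=L(R_{\max}-R_{\min})/(1-\gamma)$.

The advantage $A_t(\bx,\cdot)$ has mean zero under $\pi_t(\cdot\mid\bx)$, so the
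second fact gives
\[
\frac{\sum_ae^{\theta_{t+1}(\bx,a)}}{\sum_ae^{\theta_t(\bx,a)}}
=\sum_a\pi_t(a\mid\bx)e^{\alpha_tA_t(\bx,a)}\le e^{\alpha_t^2B^2/8}.
\]
Hence every coordinate of $\theta_t-\theta_0$ is at most
$K:=2\|\theta_0\|_\infty+\log|\mathcal A|+\frac{B^2}{8}\sum_j\alpha_j^2$.

Put $U_t=\sum_{j<t}\alpha_j(V^*-V_j)$. This function is non-decreasing in $t$,
and $0\le U_t\le BT_t$. Summing the updates with $A_j=\gamma PV_j-V_j$ gives
\begin{equation}\label{eq:logits}
\theta_t-\theta_0=T_tA^*+U_t-\gamma PU_t .
\end{equation}
At each $\bx$, evaluate this at an action with $A^*=0$. We obtain
$U_t(\bx)\le K+\gamma\|U_t\|_\infty$, and so $\|U_t\|_\infty\le K/(1-\gamma)$.
Thus $U_t$ converges pointwise. Each pair $(\bx,a)$ has finitely many successors,
so \eqref{eq:logits} shows that $w_t:=\exp(\theta_t-T_tA^*)$ converges pointwise
to a finite positive limit. Equation~\eqref{eq:weights} holds with these weights.
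Since $T_t\to\infty$, the policies converge to a policy $\pi_\infty$ that uses
only actions with $A^*=0$, and this policy is optimal.

For each $n$, the law of the first $n$ rewards under $\pi_t$ converges to their
law under $\pi_\infty$. Discarding the later rewards changes $h(G^\pi)$ by
$O(\gamma^n)$, uniformly in $\pi$. Therefore $J(\pi_t,h)\to J(\pi_\infty,h)$.
\end{proof}

\end{document}
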